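\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{statement}{Statement}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\Rz}{\mathcal{R}_0}
\newcommand{\Rer}{\mathcal{R}_{\mathrm{e}}}

\begin{document}

\title{On the Zero-Error Capacity Region of the\\ Multiuser Vector Adder Channel at High Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uniquely decodable codes for the Chang--Wolf vector adder channel with $Q$ frequencies and $S$ users. The zero-error capacity region is determined at high rates: as the smallest user rate grows, the region coincides with an explicit single-letter region up to a vanishing additive term per user, uniformly in $Q$ and $S$. It is attained by successive erasure decoding and time sharing. Three consequences are derived. For $S=\gamma Q$, $Q\to\infty$ and then $\gamma\to0$, the zero-error capacity per subchannel is $\gamma\ln(1/\gamma)+o(\gamma)$ nats, which is one nat per user below the ordinary capacity. For two classes of high-rate users whose sizes differ by a logarithmic factor, the limiting trade-off is found explicitly. As $Q\to\infty$, the frequency division constraint $\sum_i e^{R_i}\le Q$ holds asymptotically for all uniquely decodable codes if and only if $S=o(\ln Q)$.
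\end{abstract}

\section{Introduction}
Chang and Wolf \cite{CW} proposed two noiseless models of multifrequency multiple access. The receiver of the A-channel learns which frequencies are in use, and the receiver of the B-channel also learns how many users chose each of them. They studied the capacities of these channels and constructed uniquely decodable codes for them. For a number of users proportional to the number of frequencies, the A-channel was treated by Bassalygo and Pinsker \cite{BP} and the B-channel by Frolov, Rybin and Zyablov \cite{FRZ}.

The subject of this paper is the B-channel, or vector adder channel, without feedback. At time $t$ each of $S\ge2$ users sends a binary vector $\mathbf{x}_i^{(t)}$ of length $Q$ with a single one, which we call a \emph{pulse}. The receiver observes the integer sum
\[
\mathbf{y}^{(t)}=\sum_{i=1}^{S}\mathbf{x}_i^{(t)} .
\]
We measure information in nats. The sum capacity for coordinated transmission with vanishing average error satisfies \cite{CW,FRZ}
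\begin{equation}\label{shannon}
\ln\frac{Q^S}{S!}\le C_{\mathrm{c}}(Q,S)\le\ln\binom{Q+S-1}{S}\le\ln\frac{Q^S}{S!}+\frac{S^2}{Q}.
\end{equation}

Much less is known about uniquely decodable codes, which allow no errors at all. For $Q=2$ and $S\to\infty$ they attain the leading term of the capacity \cite{ChWe}. The case $Q=S=2$ is Lindstr\"om's problem \cite{Li}. Bounds for unbalanced rates were obtained there in \cite{OS,AKKN}, and the Shannon bound on the sum rate was improved only recently, by Zhang \cite{Zh} and then by Yu \cite{Yu}. For two users and general $Q$ see the discussion in \cite{JPV}, and for the different problem with a common codebook see \cite{DPVS}. When $Q/S$ is large, frequency division gives a sum rate close to $S\ln(Q/S)$. This is about $\ln(S^S/S!)$ below (\ref{shannon}), and we know of no published result that closes this gap.

We prove the following. The whole zero-error capacity region is given by a single-letter formula, with an error per user that tends to zero as the smallest rate grows. No relation between $Q$ and $S$ is assumed (Theorems~\ref{th_lower} and~\ref{th_region}). In an asymptotically optimal system, fast users transmit on top of the bands of slow users, and the slow users correct the resulting erasures. Such overlaps do not increase the asymptotic sum capacity, even when $S$ is a small multiple of $Q$ (Statement~\ref{st_sum}). They do enlarge the region when the rates differ. We compute the trade-off for two classes of users (Statement~\ref{st_two}) and show that frequency division stops being asymptotically optimal exactly when $S$ reaches the order of $\ln Q$ (Statement~\ref{st_kraft}).

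\section{Zero-error transmission}
A code of length $n$ consists of nonempty codebooks $\mathcal{C}_1,\ldots,\mathcal{C}_S\subseteq\{1,\ldots,Q\}^n$. The rate of user $i$ is $n^{-1}\ln|\mathcal{C}_i|$. The code is \emph{uniquely decodable} if different tuples of codewords give different output sequences. This property passes to every subset of the users.

The zero-error capacity region $\Rz(Q,S)$ is the closure of the set of nonnegative vectors dominated by the rate vectors of uniquely decodable codes. It is convex, since codes can be concatenated. The largest sum of coordinates in $\Rz(Q,S)$ is denoted by $C_0(Q,S)$.

We write $\phi(x)=x\ln(1/x)$, with $\phi(0)=0$. By $\E[X;\mathcal{E}]$ we mean the expectation of $X$ times the indicator of the event $\mathcal{E}$.

\subsection{Lower bound}
Choose a linear order $\prec$ of the users and distributions $P_1,\ldots,P_S$ on the frequencies. Let $B_i$ be the support of $P_i$, and put
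\begin{equation}\label{rho}
\delta_i=\min\Big\{1,\sum_{k\succ i}P_k(B_i)\Big\},\qquad
\rho_i=\max\Big\{0,\;H(P_i)-\delta_i\ln\frac{e|B_i|}{\delta_i}\Big\},
\end{equation}
where the subtracted term is zero if $\delta_i=0$. Let $\Rer(Q,S)$ be the closed convex hull of all the boxes $\prod_i[0,\rho_i]$ obtained in this way.

The construction below uses the view of another user as a source of erasures, which is classical for the binary adder channel.

\begin{theorem}\label{th_lower}
For all $Q$ and $S$ we have $\Rer(Q,S)\subseteq\Rz(Q,S)$.
\end{theorem}
\begin{proof}
By continuity we may assume that the $P_i$ are rational. Let $n$ grow through multiples of their denominators. There are $e^{nH(P_i)-o(n)}$ words of composition $P_i$, and a Hamming ball of radius $\delta_in$ in $B_i^n$ has at most $(e|B_i|/\delta_i)^{\delta_in}$ elements. Gilbert's greedy selection gives a codebook of composition $P_i$ and rate at least $\rho_i-o(1)$ in which all distances exceed $\delta_in$.

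Decode the users in the order $\prec$, subtracting each decoded word from the output. When user $i$ is reached, the set $B_i$ contains at least one pulse at each time. If it contains exactly one, that pulse belongs to user $i$. By the compositions of the later users, there are at most $\delta_in$ other times. These are treated as erasures and corrected. Convexity of $\Rz(Q,S)$ completes the proof.
\end{proof}

\subsection{Upper bound}
Fix $0<\varepsilon<1$. We call a uniquely decodable code \emph{graded} if its users are split into nonempty \emph{classes}, labelled by distinct multiples $L$ of $\varepsilon$, and every user of class $L$ has rate at least $L$. For each $\mathbf{R}\in\Rz(Q,S)$ there is a graded code in which the label of user $i$ lies in $[R_i-\varepsilon,R_i)$. The \emph{load} of a set of users is its size divided by $Q$, and $\gamma_L$ is the load of class $L$.

In this subsection and in the appendix, $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ with $\varepsilon$ fixed. They are uniform in $Q$, $S$, $n$ and the code. All labels are assumed to exceed a large constant depending only on $\varepsilon$.

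\begin{theorem}\label{th_upper}
For every graded code with sufficiently large labels there are jointly distributed random variables $\lambda_L$, one for each class, such that
\begin{equation}\label{range}
\E\lambda_L=\gamma_L,\qquad \lambda_L\in\{0\}\cup[e^{-L}/L,\;Le^{-L}],
\end{equation}
and
\begin{equation}\label{upper}
L\le\frac{\E\phi(\lambda_L)}{\gamma_L}-L\Delta_L+o(1),\qquad\text{where}\quad
\Delta_L=\frac{1}{\gamma_L}\,\E\Big[\sum_{M>L}\lambda_M;\;\lambda_L>0\Big].
\end{equation}
\end{theorem}

One can think of $\lambda_L$ as the probability with which class $L$ uses a random frequency. The term $L\Delta_L$ says that every code pays for the erasures in (\ref{rho}).

To prove this, we couple the messages so that pulses of different users coincide, and then subtract one partial output from another. For two binary users, the injectivity of the difference and the use of correlated pairs of codewords appear in \cite{vT,AKKN,Zh}. Our coupling draws on two further known ideas. A set of high entropy can be almost covered by a slightly denser random set, as in the spread lemma \cite{ALWZ}. Revealing a few random coordinates stabilizes conditional probabilities, as in the pinning lemma \cite{Mo}. The versions needed here are proved below.

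\subsubsection{Cells and outputs}
A \emph{cell} is a pair (time, frequency), so there are $N=nQ$ cells. For quantities $X_c$ indexed by cells we write $\av{X}=N^{-1}\sum_c\E X_c$. The \emph{output} of a set of users is the vector $U=(U_c)$ of their pulse counts when their codewords are independent and uniform. If the set has load $\gamma'$ and all its rates are at least $L$, then
\begin{equation}\label{entropy}
\av{U}=\gamma',\qquad H(U)\ge N\gamma'L .
\end{equation}
Let $g(x)=(1+x)\ln(1+x)+\phi(x)$. Comparison with geometric distributions shows that any random vector $X$ of $N$ nonnegative integers satisfies
\begin{equation}\label{geom}
H(X)/N\le g(\av{X})\le y\av{X}+2e^{-y}\qquad\text{for every } y\ge1 .
\end{equation}
In particular $L\le g(\gamma_L)/\gamma_L\le1+\ln(1+1/\gamma_L)$, and hence
\[
K_L:=\gamma_Le^L\le3 .
\]

A class is \emph{regular} if $K_L\ge(\ln L)^{-2}$ and \emph{small} otherwise. A pair of classes $L<M$ is \emph{near} if $M-L\le\frac34\ln L$, \emph{critical} if $\frac34\ln L<M-L\le2\ln L$, and \emph{remote} otherwise. For a regular class $L$ put
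\begin{gather*}
\gamma=\gamma_L,\qquad\Gamma=\ln(1/\gamma),\qquad\tau=L^{-1/2},\qquad\sigma=(\ln L)^{-1/3},\\
A=A_L=\exp\big((\ln L)^{1/2}\big),\qquad D=\exp\big((\ln L)^{1/4}\big),\qquad b=\gamma/A .
\end{gather*}
Note that $D\le A=L^{o(1)}$ and $-\ln3\le\Gamma-L\le2\ln\ln L$.

\subsubsection{Exposure of an output}
A \emph{group} is a subset of a regular class $L$. Let $U$ be its output and $\gamma'\le\gamma$ its load. Take independent uniform variables $\xi_c\in[0,1]$, independent of $U$, and define
\[
\pi_c(s)=\Pp\big(U_c\ge1\;\big|\;(c',\xi_{c'},U_{c'})\text{ for all }c'\ne c\text{ with }\xi_{c'}\le s\big).
\]
For each $c$ this is a nonnegative martingale in $s$, and its path is independent of $\xi_c$.

The pair $(U,\xi)$ can be generated from independent uniform \emph{seeds} $(\xi_c,\zeta_c)\in[0,1]^2$. Visit the cells in order of increasing $\xi_c$, and use $\zeta_c$ to draw $U_c$ from its conditional law, in such a way that
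\begin{equation}\label{seed}
U_c\ge1\iff\zeta_c\le\pi_c(\xi_c).
\end{equation}
Call the cell $c$ \emph{light} if $\zeta_c\le\min\{\pi_c(\xi_c),A\gamma\}$. Light cells are occupied. They also lie in the set $\{c:\zeta_c\le A\gamma\}$, which contains each cell independently with probability $A\gamma$.

Let $\kappa_c(s)$ be the probability that $\pi_c(s)\ge b$ and $\pi_c(s')<b/2$ for some $s'\in[s,s+\tau]$. By Doob's upcrossing inequality, a nonnegative martingale makes on average at most one upcrossing of $[b/2,b]$, and hence at most two downcrossings. Thus $\sum_{j=0}^{r-1}\kappa_c(j\tau)\le2$ for $r=\lfloor1/(A\tau)\rfloor$. We can therefore fix, for each group, a number $s_*$ with
\begin{equation}\label{stable}
s_*+\tau\le1/A,\qquad\av{\kappa(s_*)}\le2/r=L^{-1/2+o(1)} .
\end{equation}
Finally, put
\[
u_c=\Pp(\pi_c(s_*)\ge b),\qquad v_c=\Pp(c\text{ is light}),\qquad
\mu_c=\begin{cases}\pi_c(s_*),&\gamma/D\le\pi_c(s_*)\le D\gamma,\\0,&\text{otherwise.}\end{cases}
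\]
A superscript $L$ indicates that the group is the whole class $L$.

\begin{proof}[Proof of Theorem~\ref{th_upper}]
Lemmas~\ref{lm_mass}, \ref{lm_near} and~\ref{lm_main} (see the appendix) give three facts about regular classes:
\begin{gather}
\av{v^L}\ge(1-\sigma)\gamma,\qquad\av{\mu^L}\ge\big(1-(\ln L)^{-1/5}\big)\gamma;\label{F1}\\
\av{u^Lv^M}\le\gamma_ML^{-1/5}\quad\text{for a near pair }L<M;\label{F2}\\
L\le\Gamma+\av{\phi(\mu^L/\gamma)}-L\Sigma_L/\gamma+o(1).\label{F3}
\end{gather}
Here $\Sigma_L$ is the sum of $\av{u^Lv^M}$ over the regular classes $M$ for which $L<M$ is a critical pair.

Choose a uniform cell $c$, and expose the regular classes independently of $c$ and of each other. For a regular class let $\tilde\lambda_L=\mu^L_c$. For a small class let $\tilde\lambda_L=e^{-L}$ with probability $K_L$ and $\tilde\lambda_L=0$ otherwise, independently of everything else. Put $\lambda'_M=0$ in each of the following cases, and $\lambda'_M=\tilde\lambda_M$ otherwise.
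\begin{itemize}
\item[(a)] $M$ is regular, and an additional coin with success probability $1-v^M_c/\Pp(U^M_c\ge1)$ succeeds. (If the denominator vanishes, $\tilde\lambda_M$ is already zero.)
\item[(b)] $M$ is regular, and $\tilde\lambda_L>0$ for a regular class $L$ such that $L<M$ is a near pair.
\item[(c)] $\tilde\lambda_L>0$ for a small class $L$, above or below $M$, that forms a near or critical pair with $M$.
\end{itemize}

By (\ref{F1}), rule (a) removes at most $\gamma_M(\ln M)^{-1/3}$ from the mean. It leaves a conditional mean of at most $v^M_c$ given $c$. The classes are independent given $c$, so by (\ref{F2}) rule (b) removes a further $O(\gamma_MM^{-1/5}\ln M)$. The event in (c) is independent of $\tilde\lambda_M$. It involves $O(\ln M)$ small classes, so its probability is $O(1/\ln M)$. Therefore
\[
\E\lambda'_M=z_M\gamma_M,\qquad1-O\big((\ln M)^{-1/5}\big)\le z_M\le1,
\]
and the variables $\lambda_M=\lambda'_M/z_M$ satisfy (\ref{range}). For $L<M$, both $\lambda_L$ and $\lambda_M$ can be positive only if the pair is remote, or if it is critical and both classes are regular. The total load of the classes $M$ with $L<M$ remote is $O(e^{-L}L^{-2})$.

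Let $L$ be small. Then $\E\phi(\lambda_L)/\gamma_L=L+\ln z_L$. Since $\tilde\lambda_L$ is independent of $\tilde\lambda_M$ and $\lambda_M\le2\tilde\lambda_M$, we have $\Delta_L\le(K_L/\gamma_L)\,O(e^{-L}L^{-2})=O(L^{-2})$. This gives (\ref{upper}).

Let $L$ be regular. The mass removed from $\tilde\lambda_L/\gamma$ is $o(1)$, so by Jensen's inequality it contributes at most $o(1)$ to $\E\phi(\tilde\lambda_L/\gamma)$. Also $\E\phi(\lambda'_L/\gamma)=z_L\E\phi(\lambda_L/\gamma)+\phi(z_L)$. Thus (\ref{F3}) yields
\[
-z_L\E\phi(\lambda_L/\gamma)+L\Sigma_L/\gamma\le\Gamma-L+o(1).
\]
Both terms on the left are nonnegative, so both are $O(\ln\ln L)$. Hence $z_L$ can be replaced by $1$ at a cost of $o(1)$, and
\[
L\Delta_L\le\big(1+O((\ln L)^{-1/5})\big)L\Sigma_L/\gamma+O(\ln^2L/L)=L\Sigma_L/\gamma+o(1).
\]
Since $\E\phi(\lambda_L)/\gamma=\Gamma+\E\phi(\lambda_L/\gamma)$, inequality (\ref{upper}) follows.
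\end{proof}

\subsection{Capacity region}
We now show that the two bounds meet. This is the main result of the paper.

\begin{theorem}\label{th_region}
For every $\varepsilon>0$ there is $R_*$ such that the following holds for all $Q$ and $S$. If $(R_1,\ldots,R_S)\in\Rz(Q,S)$ and $\min_iR_i\ge R_*$, then
\[
(R_1-\varepsilon,\ldots,R_S-\varepsilon)\in\Rer(Q,S).
\]
\end{theorem}
\begin{proof}
It suffices to prove the claim with $2\varepsilon$ in place of $\varepsilon$ and with $\varepsilon<1$. Apply Theorem~\ref{th_upper} to a graded code with labels in $[R_i-\varepsilon,R_i)$. We choose the data in (\ref{rho}) at random.

For each frequency $j$ take an independent copy $(\lambda^{(j)}_L)$ of $(\lambda_L)$. For each $j$ and $L$, independently pick a uniform user $i$ of class $L$ and set $w_{ij}=\lambda_L^{(j)}$. The other users of that class get weight zero at $j$. For a user $i$ of class $L$ put
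\[
Z_i=\sum_jw_{ij},\qquad h_i=\sum_j\phi(w_{ij}).
\]
By (\ref{range}),
\[
\E Z_i=1,\qquad\operatorname{Var}Z_i\le Le^{-L},\qquad\E h_i=\E\phi(\lambda_L)/\gamma_L,\qquad0\le h_i\le2LZ_i .
\]
Call the user \emph{active} if $|Z_i-1|\le L^{-2}$, and in that case let $P_i(j)=w_{ij}/Z_i$. By Chebyshev's inequality the user is inactive with probability at most $L^5e^{-L}$. The inactive users get point masses and come first in the order. The active users follow in order of increasing labels.

For an active user, $H(P_i)=h_i/Z_i+\ln Z_i=h_i+O(1/L)$ and $|B_i|\le2Le^L$. The Cauchy--Schwarz inequality gives $\E[h_i;\,i\text{ inactive}]=o(1)$. Active users of one class have disjoint supports, so
\[
\bar\delta_i:=\E[\delta_i;\,i\text{ active}]\le(1-L^{-2})^{-1}\Delta_L .
\]
From (\ref{range}) and (\ref{upper}) we have $\Delta_L=O(\ln L/L)$. By Jensen's inequality,
\[
\E\Big[\delta_i\ln\frac{e|B_i|}{\delta_i};\;i\text{ active}\Big]\le\bar\delta_i\big(L+\ln(2eL)\big)+\phi(\bar\delta_i)\le L\Delta_L+o(1).
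\]
Now (\ref{upper}) gives $\E\rho_i\ge L-o(1)\ge R_i-2\varepsilon$ when $R_*$ is large. The vector $(\E\rho_i)$ lies in $\Rer(Q,S)$ by convexity, and so does every nonnegative vector below it.
\end{proof}

\section{Transmission at particular rates}
\subsection{Equal rates}
\begin{statement}\label{st_sum}
As $Q/S\to\infty$, uniformly in $S$,
\[
C_0(Q,S)=S\big(\ln(Q/S)+o(1)\big).
\]
\end{statement}
\begin{proof}
Disjoint bands give $C_0(Q,S)\ge S\ln\lfloor Q/S\rfloor$. By symmetry and convexity, the vector with all coordinates equal to $C_0(Q,S)/S$ lies in $\Rz(Q,S)$. Apply Theorem~\ref{th_upper} with a single class. By Jensen's inequality,
\[
C_0(Q,S)/S-\varepsilon\le L\le\ln(1/\gamma_L)+o(1)=\ln(Q/S)+o(1),
\]
and $\varepsilon$ is arbitrary.
\end{proof}

Let $c_0(\gamma)=\limsup_{Q\to\infty}C_0(Q,\lfloor\gamma Q\rfloor)/Q$, and let $c_{\mathrm{c}}(\gamma)$ be the corresponding quantity for $C_{\mathrm{c}}$. Statement~\ref{st_sum} and (\ref{shannon}) give, as $\gamma\to0$,
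\[
c_0(\gamma)=\gamma\ln\frac1\gamma+o(\gamma),\qquad c_{\mathrm{c}}(\gamma)=\gamma\ln\frac e\gamma+O(\gamma^2).
\]
In this limit unique decodability costs exactly one nat, or $1.4427$ bits, per user. The rate of uncoordinated transmission with uniform inputs, computed in \cite{FRZ}, is $\gamma\ln(1/\gamma)+O(\gamma^2)$. So, up to $o(\gamma)$, the zero-error requirement takes away the whole gain of joint decoding.

\begin{remark}
Statement~\ref{st_sum} also holds for the A-channel. Its output is a function of the B-channel output, and disjoint bands work in both channels.
\end{remark}

\subsection{Two rates}
Let $d(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$.

\begin{statement}\label{st_two}
Let $S=S_1+S_2$, where $Q/S_1\to\infty$ and $(S_2/S_1)\ln(Q/S_1)\to\beta\in(0,\infty)$. Fix $\alpha_1,\alpha_2>0$. It is possible to give, with zero error, the rate $\ln(\alpha_1Q/S_1)+o(1)$ to each of the first $S_1$ users and the rate $\ln(\alpha_2Q/S_2)+o(1)$ to each of the other $S_2$ users if and only if
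\[
\alpha_1\le ye^{-\beta x}\quad\text{and}\quad\alpha_2\le e^{-d(x\|y)}\qquad\text{for some }x,y\in[0,1].
\]
\end{statement}
\begin{proof}
For necessity, apply Theorem~\ref{th_upper} to the two classes. Their labels satisfy $L<M$ because $S_1/S_2\to\infty$. Put $y=\Pp(\lambda_L>0)$ and $x=\E[\lambda_M;\lambda_L>0]/\gamma_M$. Then $L\Delta_L=\beta x+o(1)$. Jensen's inequality on the event $\{\lambda_L>0\}$ and on its complement gives
\[
\E\phi(\lambda_L)/\gamma_L\le\ln(y/\gamma_L),\qquad\E\phi(\lambda_M)/\gamma_M\le\ln(1/\gamma_M)-d(x\|y).
\]
Substitute these in (\ref{upper}), pass to the limit, and let $\varepsilon\to0$. The limits are justified by compactness of $[0,1]^2$ and lower semicontinuity of $d$.

For sufficiency we may assume $x,y\in(0,1)$, since the other admissible cases follow by approximation. Split the frequencies into two parts, the first of size $\lfloor yQ\rfloor$. The first $S_1$ users are uniform on disjoint bands of size $\lfloor yQ/S_1\rfloor$ in the first part. The other users divide both parts equally among themselves, up to rounding. Each of them puts mass $x$ uniformly on its share of the first part and mass $1-x$ uniformly on its share of the second. They are decoded last, so their rates are $\ln(Q/S_2)-d(x\|y)+o(1)$. Each of the first users has $\delta_i\le(1+o(1))xS_2/S_1$, so $\rho_i\ge\ln(yQ/S_1)-\beta x-o(1)$. Theorem~\ref{th_lower} completes the proof.
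\end{proof}

Frequency division corresponds to $x=0$ and gives only $\alpha_1+\alpha_2\le1$. At $\alpha_2=1$ the fast users have the same asymptotic rate as if they were alone. The largest possible $\alpha_1$ is then $e^{-\beta}$ for $\beta\le1$ and $1/(e\beta)$ for $\beta\ge1$.

\subsection{Frequency division}
Every nonnegative rate vector with $\sum_ie^{R_i}\le Q$ is attained by a code of length one. It suffices to give user $i$ a private band of $\lceil e^{R_i}\rceil-1$ frequencies and to let all users share one more frequency. The next statement tells when this Kraft-type inequality is also asymptotically necessary.

\begin{statement}\label{st_kraft}
Let $Q\to\infty$ and $S=S(Q)$. Then
\[
\max_{\mathbf{R}\in\Rz(Q,S)}\sum_{i=1}^Se^{R_i}=(1+o(1))Q
\]
if and only if $S=o(\ln Q)$.
\end{statement}
\begin{proof}
The maximum is always at least $Q$. Let $S=o(\ln Q)$. Discard the users with $e^{R_i}<\varepsilon Q/S$, who contribute at most $\varepsilon Q$, and apply Theorem~\ref{th_upper} to the others. All labels satisfy $e^L\le Q$, and $\Lambda:=\min_LLe^L/Q\to\infty$. Put $a_L=e^L\lambda_L$, so that $\E a_L=K_L$. Multiplying (\ref{upper}) by $K_L$ and rearranging, we get
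\[
(1-o(1))K_L\le\E\big[a_L+\phi(a_L)\big]-\Lambda\,\E\Big[\sum_{M>L}a_M;\;a_L>0\Big].
\]
Sum over $L$. At a given sample point, a positive $a_M$ preceded by exactly $j$ positive ones contributes $a_M+\phi(a_M)-j\Lambda a_M\le e^{-j\Lambda}$. Hence $\sum_LK_L\le(1+o(1))/(1-e^{-\Lambda})$. It follows that $\sum_ie^{R_i}\le(\varepsilon+e^{\varepsilon}+o(1))Q$, where $\varepsilon$ is arbitrary.

Now let $S\ge\eta\ln Q$ along a subsequence, with $\eta>0$. Use Statement~\ref{st_two} with $S_1=\lfloor\eta\ln Q\rfloor-1$, $S_2=1$ and $x=y=1$, and give each remaining user one codeword. The sum is then at least $(1+e^{-1/\eta}-o(1))Q$.
\end{proof}

\section{Conclusion}
When all rates are large, successive erasure decoding with time sharing attains the zero-error capacity region of the vector adder channel up to a vanishing gap per user, for any number of users. This yields the low-load zero-error sum capacity, an explicit trade-off for two classes of users, and the threshold $S\asymp\ln Q$ for frequency division. The results are asymptotic, and the convergence given by our proof is very slow. They do not determine the region for small $Q$ or the value of $c_0(\gamma)$ at a fixed $\gamma$.

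\appendix
Throughout the appendix $L$ is a regular class.

\begin{lemma}\label{lm_mass}
Consider a group of load $\gamma'$. Let $\pi_c$ stand either for $\pi_c(\xi_c)$ or for $\pi_c(s)$ with a fixed $s\le1/2$. Then, for $x>1$,
\[
0\le\gamma'-\av{\pi}=O\Big(\frac{\gamma\ln\ln L}{L}\Big),\qquad\av{\pi;\,\pi>x\gamma}=O\Big(\frac{\gamma\ln\ln L}{\ln x}\Big).
\]
In particular, $\av{v}\ge\gamma'-\sigma\gamma$ and $\av{\mu}\ge\gamma'-(\ln L)^{-1/5}\gamma$.
\end{lemma}
\begin{proof}
A nonnegative integer variable with mean $m$ that is nonzero with probability $p$ has entropy at most $\phi(p)+p+m\ln2\le\phi(p)+2m$. Apply the chain rule to $H(U)=H(U\mid\xi)$ in order of increasing $\xi_c$. By (\ref{entropy}), for $\pi_c=\pi_c(\xi_c)$ we obtain $\gamma'L\le\av{\phi(\pi)}+2\gamma'$.

Let $\psi(p)=p\max\{0,\ln(p/\gamma)\}$. Since $\phi(p)\le p\Gamma-\psi(p)+\gamma$,
\[
\Gamma(\gamma'-\av{\pi})+\av{\psi(\pi)}\le\gamma'(\Gamma-L+2)+\gamma=O(\gamma\ln\ln L).
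\]
Both terms on the left are nonnegative, as $\E\pi_c=\Pp(U_c\ge1)\le\E U_c$. This proves the two estimates for $\pi_c(\xi_c)$.

The mean of $\pi_c(s)$ does not depend on $s$. Since $\psi$ is convex, $\av{\psi(\pi(s))}$ is nondecreasing in $s$. Its integral over $[0,1]$ is the quantity $\av{\psi(\pi)}$ just bounded, so for $s\le1/2$ it is at most twice that quantity. The last two claims follow by taking $x=A$ and $x=D$, and by noting that values below $\gamma/D$ contribute at most $\gamma/D$.
\end{proof}

\begin{lemma}\label{lm_erasure}
Let $U$ and $V$ be the outputs of two disjoint sets of users, coupled in any way. Let $T$ be a random set of cells, and let $F\le\min\{U,V\}$ be a random binary vector that vanishes on $T$. Suppose that $T$ is independent of $U$ and that $\omega=(T,U_T)$ is independent of $V$, where $U_T$ is the restriction of $U$ to $T$. Then
\begin{equation}\label{erasure}
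H(U)\le H(U-F\mid T)+\big[H(F)+H(V-F)-H(V)\big].
\end{equation}
\end{lemma}
\begin{proof}
The terms of (\ref{erasure}) depend only on the laws of $(U,F,\omega)$ and $(V,F,\omega)$. We may therefore assume that $U$ and $V$ are conditionally independent given $(F,\omega)$. Then
\[
H(U,V\mid\omega)\ge H(U\mid\omega)+H(V\mid F,\omega)\ge H(U\mid\omega)+H(V)-H(F).
\]
If possible outputs satisfy $U-V=U'-V'$, then $U+V'=U'+V$, and unique decodability gives $U=U'$ and $V=V'$. So $U-V=(U-F)-(V-F)$ determines $(U,V)$, and
\[
H(U,V\mid\omega)\le H(U-F\mid\omega)+H(V-F).
\]
Combine the two inequalities, add $H(U_T\mid T)$ to both sides, and use $U_T=(U-F)_T$.
\end{proof}

\begin{lemma}\label{lm_coupling}
Let $U$ be the output of a group in class $L$, and let $V$ be the output of a disjoint set of users with rates at least $L$. Suppose that $V$ is given jointly with random sets of cells $W^\circ\subseteq W$, where $V_c\ge1$ on $W^\circ$, and $W$ contains each cell independently with probability $\nu\le\tau b/2$. Then the seeds of $U$ can be coupled with $V$, and $F$ can be chosen, so that Lemma~\ref{lm_erasure} applies with $T=\{c:\xi_c\le s_*\}$ and $f=\av{F}$ satisfies
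\begin{equation}\label{fbounds}
(1-s_*)\av{u_c\,\Pp(c\in W^\circ)}-\nu L^{-1/2+o(1)}\le f\le6e^{-L}/L .
\end{equation}
\end{lemma}
\begin{proof}
Fix a set $J\subseteq(s_*,s_*+\tau]\times[0,b/2]$ of area $(1-s_*)\nu$. Given $(V,W^\circ,W)$, draw the seeds of $U$ independently as follows. With probability $s_*$ the seed of $c$ is uniform on $[0,s_*]\times[0,1]$. Otherwise it is uniform on $J$ if $c\in W$, and uniform on $((s_*,1]\times[0,1])\setminus J$ if $c\notin W$. Unconditionally the seeds are independent and uniform on $[0,1]^2$, so $(U,\xi)$ has the required law. The pair $\omega=(T,U_T)$ depends only on $T$ and the seeds in $T$, so it is independent of $(V,W^\circ,W)$.

Let $\mathcal{E}_c$ be the event that $c\in W^\circ\setminus T$ and $\pi_c(s_*)\ge b$. Put $F_c=1$ if $\mathcal{E}_c$ occurs and $U_c\ge1$, and $F_c=0$ otherwise. Since $\pi_c(s_*)$ is a function of $\omega$ and is independent of $\xi_c$,
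\[
\Pp(\mathcal{E}_c)=(1-s_*)\,u_c\,\Pp(c\in W^\circ).
\]
Suppose that $\mathcal{E}_c$ occurs but $U_c=0$. Then the seed of $c$ lies in $J$, and by (\ref{seed}) we have $\pi_c(s_*)\ge b$ and $\pi_c(\xi_c)<b/2$. When $\xi_c>s_*$, these two values are functions of $\xi_c$ and the seeds of the other cells. So, given a seed $(\xi_c,\zeta_c)\in J$, the probability of the two inequalities is the same as given $\xi_c$ alone, and it is at most $\kappa_c(s_*)$. Thus $\Pp(\mathcal{E}_c,\,U_c=0)\le\nu\kappa_c(s_*)$, and (\ref{stable}) gives the lower bound.

For the upper bound, let $\gamma'$ and $\gamma''$ be the loads of the two sets. Apply (\ref{entropy}), and (\ref{geom}) with $y=L$, to the terms of (\ref{erasure}):
\[
\gamma'L\le(\gamma'-f)L+fL+(\gamma''-f)L-\gamma''L+6e^{-L}.
\]
This says that $fL\le6e^{-L}$.
\end{proof}

\begin{lemma}\label{lm_near}
Let $u$ refer to a group in class $L$. Let $v$ refer to a disjoint group in a regular class $M$ with $L\le M\le L+\frac34\ln L$. Then $\av{uv}\le\gamma_ML^{-1/5}$.
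\end{lemma}
\begin{proof}
Generate the output $V$ of the second group from its own seeds. Independently, keep each cell with probability
\[
\theta=\min\Big\{1,\frac{\tau b}{2A_M\gamma_M}\Big\}.
\]
Let $W$ consist of the kept cells whose seeds have $\zeta_c\le A_M\gamma_M$, and let $W^\circ$ consist of the kept light cells. Lemma~\ref{lm_coupling} applies with $\nu=\theta A_M\gamma_M$ and $\Pp(c\in W^\circ)=\theta v_c$. It gives
\[
\tfrac12\theta\av{uv}\le6e^{-L}/L+\theta\gamma_ML^{-1/2+o(1)} .
\]
Both classes are regular, so $\theta\gamma_M\ge e^{-L}L^{-3/4-o(1)}$. Hence $\av{uv}\le\gamma_ML^{-1/4+o(1)}$.
\end{proof}

\begin{lemma}\label{lm_owner}
Let $p_{ic}$ be the probability that a uniform codeword of user $i$ has a pulse in cell $c$. With $i$ ranging over class $L$,
\[
\av{\sum\nolimits_ip_{ic}-\max\nolimits_ip_{ic}}=O(\sigma\gamma).
\]
\end{lemma}
\begin{proof}
Split the class into two groups with outputs $U$ and $V$. Let $\pi$, $s_*$ and $u$ refer to the first group and $v$ to the second. Put $x_c=\E[\pi_c(s_*);\,b\le\pi_c(s_*)\le A\gamma]$. Then $x_c\le\min\{\E U_c,A\gamma u_c\}$ and $v_c\le\E V_c$. By Lemma~\ref{lm_mass}, both $\av{U-x}$ and $\av{V-v}$ are $O(\sigma\gamma)$. Using $\min\{x_c,v_c\}\le\sqrt{x_cv_c}$ and Lemma~\ref{lm_near} with $M=L$, we obtain
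\[
\av{\min\{\E U_c,\E V_c\}}\le O(\sigma\gamma)+\sqrt{A\gamma\av{uv}}=O(\sigma\gamma).
\]
The bound is trivial if one of the groups is empty.

Now assign the users to the groups by independent fair coins. If $p_c=\sum_ip_{ic}>0$, then $\min\{\E U_c,\E V_c\}\ge\E U_c\,\E V_c/p_c$. The average of the right side over the coins is
\[
\frac{p_c^2-\sum_ip_{ic}^2}{4p_c}\ge\frac{p_c-\max_ip_{ic}}{4},
\]
which proves the lemma.
\end{proof}

\begin{lemma}\label{lm_main}
Inequality (\ref{F3}) holds for every regular class $L$.
\end{lemma}
\begin{proof}
Let $U$ be the output of class $L$. Let $M$ range over the regular classes for which $L<M$ is a critical pair. Generate their outputs from independent seeds, and let $V$ be the sum of these outputs (zero if there are none). Let $W^\circ$ be the union of their sets of light cells, and let $W=\bigcup_M\{c:\zeta^M_c\le A_M\gamma_M\}$. The density $\nu$ of $W$ and the total load $\gamma''$ of these classes are at most
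\[
\nu'=\sum_MA_M\gamma_M\le\gamma L^{-3/4+o(1)}\le\tau b/2 .
\]
Moreover, $\Pp(c\in W^\circ)=1-\prod_M(1-v^M_c)\ge\sum_Mv^M_c-\nu'^2$.

Take the coupling of Lemma~\ref{lm_coupling}. By (\ref{fbounds}),
\[
(1-s_*)\Sigma_L-o(\gamma/L)\le f\le6\gamma(\ln L)^2/L .
\]
Since $s_*(\ln L)^2=o(1)$ and $\Gamma\ge L-\ln3$, it follows that
\begin{equation}\label{gain}
\Gamma f\ge L\Sigma_L-o(\gamma).
\end{equation}
By (\ref{entropy}), and (\ref{geom}) with $y=L+\ln L$, the bracket in (\ref{erasure}) is at most $N(\gamma''\ln L+4e^{-L}/L)=o(N\gamma)$. Therefore
\begin{equation}\label{reduced}
N\gamma L\le H(U-F\mid T)+o(N\gamma).
\end{equation}

It remains to bound the entropy on the right. For each cell $c$ fix an \emph{owner}, that is, a user of class $L$ maximizing $p_{ic}$. Recall that $U$ determines the codewords of the class. Let $X_c=1$ if the owner of $c$ has a pulse in $c$, $c\notin T$ and $F_c=0$, and let $X_c=0$ otherwise. The vector $X'=U-F-X$ is nonnegative. It equals $U$ on $T$, and outside $T$ it is at most the number of pulses of non-owners. By Lemma~\ref{lm_owner},
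\[
m:=\av{X'}\le s_*\gamma+O(\sigma\gamma)=O(\sigma\gamma),\qquad\av{X}=\gamma-f-m,\qquad f+m=O(\sigma\gamma).
\]
The pair $(X',T)$ determines $\omega$. Hence, by (\ref{geom}),
\begin{equation}\label{split}
H(U-F\mid T)\le H(X')+H(X\mid\omega)\le N\big(m\Gamma+o(\gamma)\big)+H(X\mid\omega).
\end{equation}

Put $x_c=\E[X_c\mid\omega]$. For each of the $N\gamma$ pairs (user $i$ of class $L$, time $t$), the vector $X$ has at most one nonzero entry among the cells owned by $i$ at time $t$. Let $r_{it}$ be the conditional probability, given $\omega$, that it has none. The average of $\E r_{it}$ over these pairs is $(f+m)/\gamma=o(1)$. By subadditivity and Jensen's inequality,
\begin{equation}\label{owned}
H(X\mid\omega)\le\sum_c\E\phi(x_c)+\sum_{i,t}\E\phi(r_{it})\le N\Big((\gamma-f-m)\Gamma+\gamma\av{\phi(x/\gamma)}+o(\gamma)\Big).
\end{equation}

We have $0\le x_c\le\pi_c(s_*)$ and $\av{\pi(s_*)-x}\le f+m$. On the event $\mu_c>0$, concavity of $\phi$ gives
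\[
\phi(x_c/\gamma)\le\phi(\mu_c/\gamma)+(1+\ln D)\,\frac{\pi_c(s_*)-x_c}{\gamma}.
\]
The last term has average $O(\sigma\ln D)=o(1)$. By Lemma~\ref{lm_mass} we have $\av{x;\,\mu=0}=o(\gamma)$. So, by Jensen's inequality, the event $\mu_c=0$ contributes at most $o(1)$ to $\av{\phi(x/\gamma)}$. Thus $\av{\phi(x/\gamma)}\le\av{\phi(\mu/\gamma)}+o(1)$.

Combining this with (\ref{reduced})--(\ref{owned}), we get
\[
\gamma L\le(\gamma-f)\Gamma+\gamma\av{\phi(\mu/\gamma)}+o(\gamma).
\]
Together with (\ref{gain}), this gives (\ref{F3}).
\end{proof}

\end{document}
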